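# A worst-case computational barrier to powerful selective inference with groups of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated $\chi$ test for a group chosen by forward stepwise conditions on the residual and on the direction of the fitted group effect. Conditioning on less can increase power. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method obtains this increase on all designs. For Gaussian errors with known variance, we construct problems on which an exact test with less conditioning has power tending to one. Yet every randomized polynomial-time test that controls selective type 1 error at level $\alpha$ on all designs has power at most $\alpha+o(1)$ along a subsequence of these problems. For the residual, this occurs with three steps and nearly collinear groups of two columns. For the direction, it occurs with large groups and polynomially bounded inputs. If validity is required given the order of entry, it occurs even with nearly orthogonal designs. With $K$ plausible models, the gap persists at signal strengths of order $K/\log^6K$. It closes once the signal strength is of larger order than both $K$ and the square root of the group size.

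## 1 Introduction

When one data set is used both to choose a regression model and to test its terms, valid tests can be obtained by conditioning on the choice. For forward stepwise with groups of variables, Loftus and Taylor (2015) showed that the selection event is cut out by quadratic inequalities. They made it tractable by conditioning further, on the residual and on the direction of the fitted group effect, until one dimension is left. The result is the truncated $\chi$ test, written $T\chi$. The same device is now used for other group-sparse methods (Yang et al., 2016) and for clustering (Gao, Bien and Witten, 2024).

Loftus and Taylor noted that both kinds of extra conditioning can cost power. They left open how to make a test that does not condition on the residual computationally feasible.

We show that the lost power cannot always be recovered in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It would not be enough to show that the preferred $p$-value is hard to compute, since another valid test might be as powerful. For example, Markov chain tests can be exactly valid without mixing (Besag and Clifford, 1989). Our lower bounds cover every efficient valid test, including conservative and randomized ones.

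### 1.1 An example with two intervals

Consider a group of size two with signal strength about $10$. Suppose selection confines its statistic $T$ to $[10,10.01]$ when the residual and direction are held fixed. The null and alternative densities are both nearly flat on this interval, so $T\chi$ has power close to its level.

Now let the residual vary. Suppose the same model is also selected when $T\in[5,5.01]$ and the residual lies in a set of probability $10^{-6}$. Under the $\chi_2$ null distribution, this second piece outweighs the first by a factor of about $10^{10}$. If these are the only pieces, the exact $p$-value is at most about $10^{-10}$.

If the second piece does not exist, the same observation is unremarkable under the null. A test that is both valid and powerful must therefore decide whether the second piece exists. We construct designs in which this situation holds with probability tending to one, and the second piece exists exactly when a given Boolean formula is satisfiable.

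### 1.2 Background: conditioning and computation

Fithian, Sun and Taylor (2014) developed the theory of optimal selective tests, including tests that assume the selected model and do not condition on the residual. Fithian et al. (2015) found large gains from such tests for ungrouped forward stepwise. Sugiyama, Le Duy and Takeuchi (2021) removed the conditioning on order and signs by following the algorithm along a line.

Nearby truncation points are known to weaken inference (Kivaranovic and Leeb, 2021). For the lasso in proportional dimensions, Ota (2027) proves lower bounds for all procedures with conditional coverage. Those bounds concern information, not running time.

Zhang, Wainwright and Jordan (2014) derived a gap between optimal and efficient sparse prediction from a worst-case complexity assumption, by placing the hard instance in the design matrix. We do the same. We know of no earlier lower bound of this kind for the power of selective tests.

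### 1.3 Results

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove a gap in three settings.

| Result | Conditioning dropped | Design | Efficient tests ruled out |
|---|---|---|---|
| Theorem 4.1(a) | Residual | Groups of size two, three steps | Valid given the selected set |
| Theorem 4.1(b) | Direction | Large groups, three steps, polynomially bounded inputs | Valid given the selected set |
| Theorem 5.1 | Direction | One large group, full path, $X^TX\to I$ | Valid given the order of entry |

Power is averaged over the selected model, so the gap does not come from conditioning on an atypical outcome.

Two further results mark the limits of the gap. With groups of size one, dropping the residual requires only integrals over a few convex polyhedra (Proposition 3.2). For any design, $T\chi$ is powerful once the signal strength greatly exceeds the number of plausible models and the square root of the group size (Theorem 3.1). Theorem 4.1 matches this dependence on the number of models up to a logarithmic factor.

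All lower bounds are worst-case. The groups in Theorem 4.1 are nearly collinear, at exponentially small angles in part (a). We make no claim about random designs, randomized selection or unconditional error control.

## 2 Grouped forward stepwise and its tests

We observe $y\sim N(\mu,I_n)$. The design $X$ is divided into groups $X_1,\dots,X_G$, and $P_B$ is the projection onto $\operatorname{col}(X_B)$. Given the current set $B$, forward stepwise adds the group $g\notin B$ maximizing
$$\|P_{B\cup g}\,y\|^2-k\operatorname{Tr}P_{B\cup g},$$
with ties broken by index. After $S$ steps it returns an ordered list $\hat A(y)$. Our constructions work for any penalty $0\le k=O(\log nG)$, which includes the AIC, BIC and RIC penalties.

### 2.1 Null hypothesis and three exact $p$-values

For $g\in A$, put $\tilde P_g=P_A-P_{A\setminus g}$ and $r=\operatorname{Tr}\tilde P_g$, and assume $r\ge1$. The null hypothesis is $H_0(A,g):\tilde P_g\mu=0$. We call $\|\tilde P_g\mu\|$ the *signal strength*. Write
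$$y=P_{A\setminus g}\,y+Tu+\rho,\qquad Tu=\tilde P_gy,\qquad \rho=(I-P_A)y,$$
where $T\ge0$ and $\|u\|=1$. Thus $u$ is the direction and $\rho$ is the residual.

Let $y'\sim N(0,I_n)$ and $T'=\|\tilde P_gy'\|$. A conditioning statistic $W$ gives the $p$-value
$$\Pr\{T'\ge T\mid W(y')=W(y),\ \hat A(y')=A\}.\tag{2.1}$$
We use three choices:

- $T\chi$ takes $W=(P_{A\setminus g}y,\rho,u)$.
- $p_{\rm dir}$ takes $W=(P_{A\setminus g}y,\rho)$, freeing the direction.
- $p_{\rm res}$ takes $W=(P_{A\setminus g}y,u)$, freeing the residual.

Given $\hat A=A$, the first two are uniform under $H_0(A,g)$. The third is uniform if the selected linear model is also correct, so that $\mu\in\operatorname{col}(X_{A\setminus g})$. In each case the reason is that the law of $y$ given $W$ is the same as when $\mu=0$.

### 2.2 Valid tests and hard families

Fix $\alpha\in(0,1)$. A test is a randomized rule that receives the grouped design, $S$, $y$ and a selected group $g$, and decides whether to reject.

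**Definition 2.1.** A test is *valid given the set* if, for every design, every $S$, every set $A$, every $g\in A$ and every $\mu\in\operatorname{col}(X_{A\setminus g})$,
$$\mathbb P_\mu(\text{reject for }g,\ A\text{ selected})\le\alpha\,\mathbb P_\mu(A\text{ selected}).$$
It is *valid given the order* if this holds for every ordered list $A$.

Validity given the order implies validity given the set. All three $p$-values yield tests that are valid in both senses. We require validity only when the selected model is correct, which makes the lower bounds stronger.

A test is *efficient* if, on rational designs and with access to the binary digits of $y$, it runs in time polynomial in the encoding length of the design and the integer parts of $y$. An *instance* is a triple $(X,S,\mu)$. The *power* of a test on an instance is the probability that it rejects for the first group to enter.

**Definition 2.2.** A sequence of instances is a *hard family* for a class of tests if, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient test in the class has $\liminf\text{power}\le\alpha$ along the sequence.

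Below, $\varphi$ is a 3-CNF formula in $N$ variables. Its clauses are distinct and each contains three distinct variables, so there are at most $2N^3$ of them. We take $N$ large, and all asymptotic bounds are uniform in $\varphi$.

**Lemma 2.1.** Suppose a polynomial-time map sends formulas to rational instances, and the supremum of the power over valid tests is at most $\alpha+o(1)$ when $\varphi$ is unsatisfiable. Then the instances from satisfiable formulas, listed by increasing $N$, form a hard family.

*Proof.* Suppose an efficient valid test has $\liminf\text{power}>\alpha$. For some $\delta>0$ and all large $N$, its power is at least $\alpha+2\delta$ for satisfiable formulas and at most $\alpha+\delta$ for unsatisfiable ones. The polynomially many digits of $y$ that it reads can be sampled in polynomial time, within total variation $2^{-N}$. A constant number of simulations then decides satisfiability with bounded error. $\square$

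To verify the hypothesis we use a change of measure. Let $E_j$ be the event that a set or list $A_j$ is selected, and suppose $\mu^0\in\operatorname{col}(X_{A_j\setminus g_j})$ for all $j$. Let $R=d\mathbb P_\mu/d\mathbb P_{\mu^0}$. Suppose that on an event $F_j\subseteq E_j$, the group $g_j$ enters first and $R\le R_j$. Applying validity at $\mu^0$ to each $E_j$ gives
$$\text{power}\le\alpha\sum_jR_j\,\mathbb P_{\mu^0}(E_j)+\mathbb P_\mu\Big(y\notin\bigcup_jF_j\Big).\tag{2.2}$$

We also use the Gaussian concentration bound
$$\Pr(\chi_r\ge t)\le\exp\{-(t-\sqrt r)^2/2\},\qquad t\ge\sqrt r.\tag{2.3}$$

## 3 Limits of the gap

### 3.1 Power of the truncated $\chi$ test

**Theorem 3.1.** For any design, ordered list $A$ and $g\in A$ with $\lambda=\|\tilde P_g\mu\|\ge\sqrt{8r}$,
$$\mathbb P_\mu(\hat A=A,\ T\chi>\alpha)\le\frac6{\alpha\lambda}.$$

*Proof.* Let $f_r$ be the $\chi_r$ density. Condition on $(P_{A\setminus g}y,\rho,u)$, but not on selection. Then $T$ has density $f(t)\propto f_r(t)e^{t\langle u,\mu\rangle}$, as in Lemma 1 of Yang et al. (2016).

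The event that $T<\lambda/2$ or $\langle u,\mu\rangle<0$ is contained in $\{\langle\tilde P_gy,\mu\rangle<\lambda^2/2\}$. Its probability is at most $e^{-\lambda^2/8}\le1.3/\lambda$.

Suppose $\langle u,\mu\rangle\ge0$. The mode of $f$ is at least $\sqrt{r-1}$, so $(\log f)''\ge-2$ to its right. Integrating from the mode gives $\sup f\le2/\sqrt\pi$.

Let $\mathcal T$ be the truncation set, and choose $q$ with $\int_{\mathcal T\cap[q,\infty)}f_r=\alpha\int_{\mathcal T}f_r$. Selection together with $T\chi>\alpha$ implies $T\in\mathcal T\cap[0,q]$, so it remains to treat $q\ge\lambda/2$. In that case $(\log f_r)'\le-\lambda/4$ on $[q,\infty)$. Since $f/f_r$ is nondecreasing,
$$\int_{\mathcal T\cap[0,q]}f\le\frac{f(q)}{f_r(q)}\int_{\mathcal T}f_r\le\frac{f(q)}{\alpha f_r(q)}\int_q^\infty f_r\le\frac{8}{\sqrt\pi\,\alpha\lambda}.$$
Adding the two bounds proves the theorem. $\square$

Suppose $K$ lists have total selection probability $1-\delta$, and in each of them the tested group has signal strength at least $\lambda\ge\sqrt{8r}$. Summing over these lists shows that $T\chi$ has power at least
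$$1-\delta-\frac{6K}{\alpha\lambda}.\tag{3.1}$$

### 3.2 Groups of size one

**Proposition 3.2.** Suppose every group is a single column and $X_A$ has full column rank. Given $P_{A\setminus g}y$ and $u$, the set of $(T,\rho)$ with $\hat A=A$ is a union of at most $S+1$ convex polyhedra, lying over disjoint intervals of $T$.

*Proof.* Let $e_s\in\operatorname{col}(X_A)$ be the normalized, orthogonalized column entering at step $s$. Each comparison at that step bounds either $\sqrt k$ or the absolute value of a linear function of $y$ by $|\langle e_s,y\rangle|$. The quantity $\langle e_s,y\rangle$ is affine in $T$ and does not depend on $\rho$. The sign changes of these $S$ functions divide the range of $T$ into at most $S+1$ intervals. Over each interval, all comparisons are weak or strict linear inequalities. $\square$

Here $p_{\rm res}$ reduces to a few log-concave integrals, for which efficient algorithms are available (Lovász and Vempala, 2006). Fithian et al. (2015) use a related linear description for sequential tests. The next section shows that the situation changes at group size two.

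## 4 Three steps of forward stepwise

**Theorem 4.1.** Fix an integer $c\ge4$. There are two families with $S=3$, each hard for tests valid given the set. In both, with probability tending to one, the selected linear model is correct and the first group has signal strength $\lambda$. Here $\lambda$ is nonrandom, with
$$\lambda\asymp n^c,\qquad G\asymp\lambda\log^6\lambda.$$

**(a)** In the first family, every group has two columns. The first group has $p_{\rm res}\le e^{-\lambda^2/4}$ with probability tending to one.

**(b)** In the second family, all entries of $X$ and $\mu$ are ratios of integers bounded by a polynomial in $n$. The first group has $p_{\rm dir}\le e^{-\lambda^2/4}$ with probability tending to one.

In both families a collection of $K\asymp G$ lists has total probability tending to one. Thus efficient tests fail at $\lambda\asymp K/\log^6K$, while (3.1) guarantees success when $\lambda/K\to\infty$ and $\lambda\ge\sqrt{8r}$.

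The design has two main parts. *Grid groups* confine the signal coordinate to two thin intervals, as in Section 1.1. *Check groups* make the lower interval available only at points that encode a satisfying assignment. Throughout the proof we set
$$\Lambda=N^c,\qquad \ell=\lceil\log_2\Lambda\rceil,\qquad \eta=\ell^{-2},\qquad M=\Lambda^7.$$

### 4.1 Encoding a formula

A function of two vectors is *biaffine* if it is affine in each separately.

**Lemma 4.2.** From $\varphi$ one can compute in polynomial time a tolerance $\tau_0$ and $O(N^3)$ biaffine functions $g_l(\zeta,\xi)$, $l\ge1$, whose coefficient vectors have bounded $\ell_1$ norm, with these properties.

1. If all $g_l\ge-\tau_0$ at some real point, then $\varphi$ is satisfiable.
2. If $\varphi$ is satisfiable and $\zeta^\circ\in[-1,1]$, there is a point with coordinates in $[-1,1]$ at which all $g_l\ge0$ and $|\zeta_0-\zeta^\circ|\le2\Lambda^{-4}$.

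This can be done in either of two ways:

- **(a)** $\zeta=\zeta_0$ is a scalar, $\xi$ has $N+4\ell+1$ entries, and $\tau_0=2^{-O(N)}$.
- **(b)** $\zeta=(\zeta_0,\dots,\zeta_N)$, $\xi=(\xi_1,\dots,\xi_N)$, and $\tau_0=1/100$.

*Proof.* Each Boolean variable is represented by the sign of one entry of $\xi$, and a literal by that entry or its negative. For each clause, require its three literals to sum to at least $-2$. In the unit cube this holds whenever one literal is positive. If the entries have absolute value at least $3/4$, a falsified clause violates it by at least $1/4$. Below, an equality or an absolute value bound stands for two inequalities.

For (b), add the constraints $|\xi_i|\le1$, $\zeta_i=\xi_i$ and $\zeta_i\xi_i\ge1$ for $1\le i\le N$. With tolerance $1/100$, they force $|\xi_i|\ge0.98$. They hold exactly when $\zeta_i=\xi_i=\pm1$, and $\zeta_0$ is unconstrained. Both properties follow.

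For (a), let $m=4\ell$, $J=m+N$ and $\xi=(\xi_0,\dots,\xi_J)$. The Boolean variables are represented by $\xi_m,\dots,\xi_{J-1}$. Set $\kappa_i=2$ for $i\le m$ and $\kappa_i=10$ for $i>m$. Define
$$\pi_i=\prod_{j=1}^i\kappa_j^{-2},\qquad\beta_i=\frac{\xi_i+\kappa_i-1}{\kappa_i},\qquad L(\xi)=\pi_J+\sum_{i=1}^J\pi_i(\kappa_i-1)(2\xi_i+\kappa_i-1).$$
The squares telescope, giving
$$\sum_{i=1}^J\pi_{i-1}(\beta_i^2-\xi_{i-1}^2)+\pi_J(1-\xi_J^2)=L(\xi)-\xi_0^2.\tag{4.1}$$
Take $\tau_0=\pi_J/1000$ and add the constraints
$$|\xi_i|\le1,\qquad|\xi_{i-1}|\le\beta_i,\qquad\zeta_0=\xi_0,\qquad\zeta_0\xi_0\ge L(\xi).$$

Suppose they hold with tolerance $\tau_0$. Each bracket on the left of (4.1) is at least $-3\tau_0$, the weights sum to at most $4/3$, and the right side is at most $3\tau_0$. Each weighted term is therefore at most $7\tau_0$, so $\beta_i^2-\xi_{i-1}^2\le0.007$. For $i>m$ we have $\beta_i\ge0.799$, and hence $|\xi_{i-1}|\ge3/4$. This proves property 1.

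For property 2, start from $\xi_J=1$, set $\xi_{i-1}=\pm\beta_i$ recursively, and put $\zeta_0=\xi_0$. For $i>m$, take the signs from a satisfying assignment. All constraints hold, the last by (4.1). The remaining $m$ signs are free. The $2^m$ compositions of the maps $x\mapsto\pm(x+1)/2$ send $[-1,1]$ onto intervals of length $2^{1-m}\le2\Lambda^{-4}$ that cover $[-1,1]$. Choose the signs whose interval contains $\zeta^\circ$. $\square$

That one nonconvex direction suffices for NP-hardness is due to Pardalos and Vavasis (1991). Construction (a) adapts the Klee–Minty cubes with large shadows of Gärtner et al. (2013) and the tent-map approximation of the square in Yarotsky (2017). We need this version because its solutions are densely spaced in $\zeta_0$.

### 4.2 The design

Write
$$y=(v_0,\dots,v_{d-1};\ w_0,\dots,w_{d'};\ x_1,x_2),$$
and let $e(\cdot)$ denote a coordinate vector. In case (a), take $d=2$ and $d'=N+4\ell+4$. In case (b), take $d=d'=2N+3$. In both cases $n\asymp N$.

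Put $f_\pm=e(v_0)+e(x_1)\pm2e(x_2)$. Two of the groups are
$$X_+=[\,f_+,\ e(w_0)\,],\qquad X_-=[\,f_-,\ e(v_i)-e(w_i)\ (1\le i<d)\,].$$
The null mean and the mean of the instance are
$$\mu^0=M\{f_++f_-+e(w_0)\},\qquad\mu=\mu^0+4\Lambda\{e(v_1)+e(w_1)\}.$$

We work on the ball $\mathcal B=\{\|y-\mu\|\le20\Lambda\}$. For $i\ge1$, define
$$\bar v_i=2Mv_i/v_0,\qquad\bar w_i=Mw_i/w_0.$$
On $\mathcal B$ these differ from $v_i$ and $w_i$ by $O(\Lambda^{-5})$. Set
$$a=\bar v_1-3\Lambda,\qquad b=\bar w_1-3\Lambda,\qquad\psi=1+\bar w_2/\Lambda,\qquad\zeta_0=1+a/\Lambda.$$
In case (a), let $\xi=(\bar w_3,\dots,\bar w_{d'-1})$. In case (b), let $\zeta_i=\bar v_{i+2}$ and $\xi_i=\bar w_{N+i+2}$ for $1\le i\le N$. Finally put
$$h_0=\psi a/\Lambda,\qquad h_l=g_l(\zeta,\xi)+2\Lambda\psi\quad(l\ge1),\qquad\tau=\frac{\tau_0}{15\Lambda}.$$
The variable $\psi$ is a switch. Near $\mu$ it is close to one and relaxes all the constraints $g_l$. When $a<0$, the constraint $h_0\ge0$ forces it to be nonpositive.

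Each remaining group is specified by a biaffine *score* $q(\bar v,\bar w)$. There is a matrix $C$ such that $w^TCv=\omega q$, where $\omega=v_0w_0/(2M^2)$. With $\varepsilon=\tau^2\Lambda^{-32}$, the group is
$$X_q=\begin{bmatrix}I_d\\ \varepsilon C\\ 0\end{bmatrix}.$$

For each $l\ge0$ there is a **check group** with score $-\Lambda^5(h_l/\tau+2)$.

For each pair of multiples $s,t$ of $\eta$ with $|s|\le4\ell$ and $|t-\Lambda^2|\le4\Lambda\ell$, there is a **grid group**. It is *interior* if both inequalities are strict. The $j$th grid group has score
$$2s(a-b)-s^2+2t\,ab-t^2+j\Lambda^{-7}\bar w_{d'}.$$
The last term is $O(\Lambda^{-4})$ on $\mathcal B$. Its only purpose is to give different grid groups different null hypotheses.

The design is computable in polynomial time and has $G\asymp\Lambda\ell^6$. In case (a), every group has two columns. In case (b), $\tau^{-1}=1500\Lambda$, so all numerators and denominators are polynomially bounded.

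### 4.3 The selection event

**Lemma 4.3.** For $y\in\mathcal B$, forward stepwise selects $A=(q,+,-)$ for some grid or check group $q$. Moreover:

1. If all $h_l\ge-\tau$, then $q$ is a grid group.
2. If $q$ is a grid group, then all $h_l\ge-3\tau$, and its index $(s,t)$ minimizes
$$(a-b-s)^2+(ab-t)^2\tag{4.2}$$
over the grid, up to $O(\Lambda^{-4})$.
3. If $q$ is interior, then
$$|a+b|=\sqrt{s^2+4t}+O\!\left(\frac1{\ell\Lambda}\right),\qquad a-b=O(\ell).\tag{4.3}$$

*Proof.* Every matrix $C$ has norm at most $\Lambda^7/\tau$. On $\mathcal B$ we have $\|y\|=O(M)$ and $\omega=1+o(1)$. Therefore
$$\begin{aligned}\|P_qy\|^2&=(v+\varepsilon C^Tw)^T(I+\varepsilon^2C^TC)^{-1}(v+\varepsilon C^Tw)\\&=\|v\|^2+2\varepsilon\omega\{q+O(\Lambda^{-4})\}.\end{aligned}\tag{4.4}$$

Since $\varepsilon\|C\|=o(1)$, the fitted sums of squares divided by $M^2$ are as follows, up to $o(1)$.

| Current list | Add a grid or check group | Add $+$ | Add $-$ |
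|---|---|---|---|
| empty | $4$ | $11/3$ | $8/3$ |
| $(q)$ | at most $5$ | $29/5$ | $24/5$ |
| $(q,+)$ | at most $29/5$ | | $9$ |

The two upper bounds hold because all grid and check groups lie in the span of the $v$ and $w$ coordinates. Penalties are $o(M^2)$, so the table gives the stated order.

At the first step, all grid and check groups have the same penalty. By (4.4), the winner maximizes the score up to $O(\Lambda^{-4})$. Grid scores are $O(\Lambda^4)$. A check score is at most $-\Lambda^5$ when $h_l\ge-\tau$, and at least $\Lambda^5$ when $h_l\le-3\tau$. Completing the squares in the grid scores now proves parts 1 and 2.

Comparing an interior index with its four neighbors gives $|a-b-s|\le\eta$ and $|ab-t|\le\eta$. Hence
$$(a+b)^2=(a-b)^2+4ab=s^2+4t+O(1/\ell).$$
Since $s^2+4t=4\Lambda^2+O(\Lambda\ell)$, part 3 follows. $\square$

For a grid group, $C$ vanishes outside its leading $2\times2$ block and the entry $C_{d'0}$. It follows that the range of $\tilde P_q$ is spanned by
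$$e(v_i)+e(w_i)\quad(1\le i<d),\qquad e(v_0)-e(x_1)+2\varepsilon C_{d'0}\,e(w_{d'}).\tag{4.5}$$
Thus $\mu\in\operatorname{col}(X_A)$ and $\tilde P_q\mu=\mu-\mu^0$. The signal strength is $\lambda=4\sqrt2\,\Lambda$.

Call $y$ *typical* if $\|y-\mu\|_\infty\le\ell$ and $v_1-w_1$ is at distance at least $1/\Lambda$ from $\eta(\mathbb Z+\frac12)$. Under $\mu$, this fails with probability $O(ne^{-\ell^2/2}+\ell^2/\Lambda)=o(1)$.

A typical $y$ lies in $\mathcal B$ and has $\psi\ge1/2$, $a>0$ and $g_l=O(\ell^2)$. So all $h_l\ge0$. It also has $|a-b|\le3\ell$ and $|ab-\Lambda^2|\le3\Lambda\ell$. By Lemma 4.3, an interior grid group enters first, and its index $s$ is the multiple of $\eta$ nearest to $v_1-w_1$.

### 4.4 Unsatisfiable formulas

Suppose $y\in\mathcal B$, an interior grid group enters first, and $a+b<0$. Then $a\le-\Lambda/2$ by (4.3). The inequality $h_0\ge-3\tau$ gives $\psi\le6\tau$, and so
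$$g_l\ge-3\tau-12\Lambda\tau\ge-\tau_0\qquad\text{for all }l.$$
By Lemma 4.2, this is impossible when $\varphi$ is unsatisfiable.

Assume then that $\varphi$ is unsatisfiable. For each interior grid group $j$, let $E_j$ be the event that the selected set is $\{j,+,-\}$, and put $F_j=E_j\cap\mathcal B$. On $F_j$ we have $a+b>0$, so
$$v_1+w_1=6\Lambda+\sqrt{s^2+4t}+O\!\left(\frac1{\ell\Lambda}\right).$$
The likelihood ratio is $R=\exp\{4\Lambda(v_1+w_1)-16\Lambda^2\}$. It therefore varies on $F_j$ by a factor $1+O(1/\ell)$, and its supremum $R_j$ there is at most $e^{17\Lambda^2}$. Take $R_j=0$ if $F_j$ is empty.

By (2.3), $\mathbb P_{\mu^0}(\mathcal B^c)\le\Pr(\chi_n\ge14\Lambda)\le e^{-84\Lambda^2}$. The events $E_j$ are disjoint, so
$$\sum_jR_j\mathbb P_{\mu^0}(E_j)\le(1+o(1))\sum_j\mathbb P_\mu(F_j)+e^{17\Lambda^2}\mathbb P_{\mu^0}(\mathcal B^c)\le1+o(1).$$
Every typical $y$ lies in some $F_j$. By (2.2), every test valid given the set has power at most $\alpha+o(1)$.

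### 4.5 Satisfiable formulas

Let $\varphi$ be satisfiable and let $y$ be typical. Write $A=(q,+,-)$ for the selected list, $(s,t)$ for the index of $q$, and $\Delta=v_1-w_1$. We construct a point $y^*$ with the same conditioning statistic and the same selected list, but with much larger null density.

Let $a^\circ=-\Lambda+O(\ell)$ be the negative root of $a(a-\Delta)=t$. Apply Lemma 4.2 with $\zeta^\circ=1+a^\circ/\Lambda$ to obtain $(\zeta^*,\xi^*)$. Then $a^*=\Lambda(\zeta_0^*-1)$ is within $2\Lambda^{-3}$ of $a^\circ$.

Consider the segment $y-\gamma Tu$ for $0\le\gamma\le1$, which lies in $\mathcal B$. By (4.5), along it $v_1-w_1$ stays equal to $\Delta$, while $v_1+w_1$ is multiplied by $1-\gamma$. Thus $a$ moves continuously from $\Lambda+o(\Lambda)$ to $-3\Lambda+o(\Lambda)$. Stop where $a=a^*$, which occurs at $\gamma=1/2+o(1)$.

Next set $\psi=0$ and give the remaining encoding variables their values in $(\zeta^*,\xi^*)$:

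- In case (a), change $w_2,\dots,w_{d'-1}$. These directions are orthogonal to $\operatorname{col}(X_A)$, so only the residual changes.
- In case (b), move along $e(v_i)+e(w_i)$ for $2\le i<d$. These directions lie in the range of $\tilde P_q$, and each controls one of the required variables.

Call the result $y^*$. It has the same conditioning statistic as $y$, for $p_{\rm res}$ in case (a) and for $p_{\rm dir}$ in case (b). Also
$$\|y^*-P_{A\setminus q}\,y\|^2\le(10+o(1))\Lambda^2.\tag{4.6}$$
Indeed, the signal direction contributes $(8+o(1))\Lambda^2$, the switch contributes at most $(2+o(1))\Lambda^2$, and the other directions contribute $O(n\ell^2)$. The same accounting gives $\|y^*-\mu\|\le4\Lambda$.

At $y^*$ all $h_l\ge0$. The functions $h_l$ and $ab$ have gradients of norm $O(\Lambda)$ on $\mathcal B$. Throughout the ball of radius $\varrho=\tau\Lambda^{-3}$ about $y^*$, we therefore have
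$$h_l\ge-\tau,\qquad ab=t+O(\Lambda^{-2}),\qquad a-b=\Delta+O(\Lambda^{-3}).$$
Because $y$ is typical, $(s,t)$ minimizes (4.2) on this ball with a margin of at least $\eta/\Lambda$. Lemma 4.3 shows that every point of the ball selects $A$.

Now condition on $W$ in (2.1), but not on selection. In case (b), the free part of $y'$ is standard Gaussian on the range of $\tilde P_q$. In case (a), it consists of a standard Gaussian residual and an independent $T'\sim\chi_2$, whose density exceeds the standard normal density on $[1,\infty)$.

In either case, the ball contains a cube of side $\varrho/n$ in the free coordinates. Since $n\log(n/\varrho)=O(N^2)=o(\Lambda^2)$, (4.6) gives
$$\Pr(\hat A(y')=A\mid W)\ge e^{-(5+o(1))\Lambda^2}.$$
On the other hand, $T=(1+o(1))\lambda$, so (2.3) gives
$$\Pr(T'\ge T\mid W)\le e^{-(16-o(1))\Lambda^2}.$$
The $p$-value is at most the ratio of these bounds. For large $N$ this is less than $e^{-8\Lambda^2}=e^{-\lambda^2/4}$. Together with Section 4.4 and Lemma 2.1, this proves Theorem 4.1. $\square$

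The theorem also applies to lower confidence bounds for $\|\tilde P_g\mu\|$, such as those of Yang et al. (2016). A conditionally valid bound gives a valid test by rejecting when the bound is positive. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, any efficiently computed bound is uninformative with probability at least $1-\alpha-o(1)$ along a subsequence of either family.

## 5 Nearly orthogonal designs

Collinearity is not needed if, as in Loftus and Taylor (2015), the selection event records the order of entry. In the next theorem all groups eventually enter, so the conditioning is entirely on their order.

**Theorem 5.1.** There is a family, hard for tests valid given the order, with the following properties.

1. The design is square, $\|X^TX-I\|_{\rm op}\to0$, and $S=G$.
2. One group has $r\to\infty$ columns and signal strength $\lambda\sim r^8$. All other groups are single columns.
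3. All entries of $X$ and $\mu$ are ratios of integers bounded by a polynomial in $n$.
4. With probability tending to one, the large group enters first and has $p_{\rm dir}\le e^{-\lambda}$.

Here many orthogonal reference variables replace the grid groups. The order of entry then determines the absolute values of certain coordinates very accurately, but leaves their signs free. We have not optimized the exponents.

*Proof.* **The design.** We start with fresh notation:
$$r=N+1,\quad\delta=N^{-2},\quad\Lambda=N^4,\quad\Lambda'=\Lambda-\tfrac72\delta\Lambda,\quad D=N^8,\quad H=N^{72}.$$
Add a new Boolean variable, numbered $r$, as a positive literal to every clause. For a clause $\gamma$, let $a_{\gamma i}$ be $-1$ if variable $i$ appears positively, $1$ if it appears negated, and $0$ otherwise. The signs of $(w_1,\dots,w_r)$ falsify $\gamma$ exactly when all four nonzero products $a_{\gamma i}w_i$ are positive.

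The coordinates of $y$ are $x_1,\dots,x_r$ and a vector $w$. The latter consists of $w_1,\dots,w_r$, one $w_\gamma$ for each clause, and $2H$ reference coordinates. We call the $w_i$ and $w_\gamma$ the *key* coordinates.

Group $0$ has columns $e(x_1),\dots,e(x_r)$. The other columns are the reference coordinate vectors and
$$X_i=e(w_i)+\delta e(x_i),\qquad X_\gamma=e(w_\gamma)+\delta\sum_ia_{\gamma i}X_i.$$
Then $\|X-I\|_{\rm op}=O(\delta N^{3/2})=o(1)$. The columns outside group $0$ span the subspace $\{x_i=\delta w_i,\ 1\le i\le r\}$.

The means are as follows.

| Coordinates | $\mu$ | $\mu^0$ |
|---|---|---|
| $x_i$, $i<r$ | $\delta\Lambda$ | $\delta\Lambda$ |
| $x_r$ | $-D$ | $-D$ |
| $w_i$, $i<r$ | $\Lambda$ | $\Lambda$ |
| $w_r$ | $\Lambda$ | $-D/\delta$ |
| $w_\gamma$ | $\Lambda'$ | $8D/\delta$ |
| $H$ upper references | $\Lambda$ | $\Lambda$ |
| $H$ lower references | $\Lambda'$ | $\Lambda'$ |

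Thus $\mu^0$ satisfies the null for group $0$. Orthonormal coordinates for $\tilde P_0y$ are
$$\theta_i=(x_i-\delta w_i)/\sqrt{1+\delta^2},$$
so $\lambda\sim D$.

**The selection event.** Let $O(w)$ be the order in which the single columns enter if group $0$ is entered first. It depends only on $w$, since orthogonalizing against group $0$ removes the $x$ coordinates. All single columns receive the same penalty. Call an order *regular* if:

- every $X_i$ precedes every $X_\gamma$ and every lower reference;
- the fraction of upper references preceding each $X_i$ lies in $[N^{-4},1-N^{-4}]$;
- the fraction of lower references preceding each $X_\gamma$ lies in the same interval.

In a regular order, each column enters with statistic equal to the absolute value of its own coordinate. All comparisons depend only on absolute values, except those involving an $X_\gamma$ while some $X_i$ has yet to enter. At such a step the statistic of $X_\gamma$ is
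$$\frac{|w_\gamma+\delta\sum_{i\in I}a_{\gamma i}w_i|}{\sqrt{1+\delta^2|I|}},\tag{5.1}$$
where $I$ is the set of its variables not yet entered.

Suppose the absolute value of every key coordinate is within $O(\log^2N)$ of its mean under $\mu$, and $w_\gamma>0$. There are two cases.

- **(C1)** If the signs satisfy $\gamma$, at most three terms of the sum are positive. Then (5.1) is at most $\Lambda-N^2/2+O(\log^2N)$, which is below every $|w_i|$.
- **(C2)** If the signs falsify $\gamma$, then (5.1) is at least $\Lambda+N^2/2-O(\log^2N)$ while $|I|=4$. This exceeds every $|w_i|$, so the order cannot be regular.

Let $\mathcal G$ be the event that, for each of the two sets of references, the empirical distribution function of their absolute values is uniformly within $H^{-1/4}$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\mathcal G^c$ has probability at most $4e^{-2N^{36}}$ under both means.

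Fix a regular order $o$. On $\mathcal G\cap\{O=o\}$, the order determines the quantile level of each key absolute value, in its reference distribution, to within $N^{-18}$. The reference density at these quantiles is at least a constant times $N^{-4}$. Each key absolute value therefore lies in an interval of length $O(N^{-14})$ determined by $o$, and within $O(\sqrt{\log N})$ of its mean under $\mu$.

Call $y$ *typical* if all of the following hold:

- $\mathcal G$ occurs and $\|y-\mu\|_\infty\le\log^2N$;
- each key coordinate lies between its $2N^{-4}$ and $1-2N^{-4}$ quantiles under $\mu$;
- the absolute values of the coordinates of $w$ are pairwise at least $H^{-3}$ apart.

Union bounds show that $y$ is typical with $\mathbb P_\mu$-probability $1-o(1)$. For typical $y$, group $0$ has statistic $(1+o(1))N^8$ at the first step and every other statistic is $O(N^6)$. So group $0$ enters first, and by (C1) the remaining order is regular.

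**Unsatisfiable formulas.** For regular $o$, let $F'_o$ be the part of $\mathcal G\cap\{O=o\}$ on which all key coordinates are positive. Take any $w\in\mathcal G\cap\{O=o\}$, and form $w^+$ by replacing its key coordinates with their absolute values. The positive sign of $w_r^+$ satisfies every clause, so (C1) shows that $w^+\in F'_o$.

The ratio of the null densities at $w$ and $w^+$ is
$$\exp\Big(-2\sum_{j\text{ key}:\,w_j<0}\mu_j^0|w_j|\Big).$$
If $w\ne w^+$ and $w_r>0$, this is at most $e^{-\Lambda^2}$. If $w_r<0$, the signs falsify some clause $\gamma$, because $\varphi$ is unsatisfiable. Then (C2) forces $w_\gamma<0$, and the exponent is at most
$$4D\Lambda/\delta-8D\Lambda/\delta\le-\Lambda^2.$$
There are at most $2^{3N^3}$ sign patterns, so
$$\mathbb P_{\mu^0}(\mathcal G,\ O=o)\le(1+o(1))\,\mathbb P_{\mu^0}(F'_o).\tag{5.2}$$

The function $\log R$ is affine in the key coordinates, with gradient of $\ell_1$ norm $O(N^{13})$. It therefore varies by $O(1/N)$ on $F'_o$. The supremum $R_o$ of $R$ there is at most $e^{O(N^{23})}$. With $E_o=\{\hat A=(0,o)\}$, (5.2) gives
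$$\sum_oR_o\mathbb P_{\mu^0}(E_o)\le(1+o(1))\sum_o\mathbb P_\mu(F'_o)+e^{O(N^{23})}\mathbb P_{\mu^0}(\mathcal G^c)\le1+o(1).$$
Apply (2.2) with $F_o=E_o\cap F'_o$. Every typical $y$ lies in one of these events, so every test valid given the order has power at most $\alpha+o(1)$.

**Satisfiable formulas.** Let $y$ be typical. Choose a satisfying assignment of $\varphi$, and set variable $r$ to false. For each false variable $i$, make the replacement
$$(x_i,w_i)\longmapsto(x_i+2w_i/\delta,\ -w_i).$$
This moves $y$ within the range of $\tilde P_0$. Group $0$ still enters first, and by (C1) the rest of the order is unchanged. The same holds throughout a ball of radius $H^{-4}$ about the new point, because the absolute values are separated.

Each replacement increases $\theta_i$ by $(2+o(1))N^6$. Initially $\theta_r=-(1+o(1))N^8$ and the other $\theta_i$ are $O(\log^2N)$. The new coordinates $\theta^*$ therefore satisfy
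$$\|\theta^*\|^2=T^2-(4+o(1))N^{14}.$$
Bound the numerator of $p_{\rm dir}$ above by (2.3), and its denominator below by the Gaussian measure of the ball. This gives
$$p_{\rm dir}\le\exp\Big\{-\tfrac12(T-\sqrt r)^2+\tfrac12(\|\theta^*\|+1)^2+O(r\log H)\Big\}=e^{-(2+o(1))N^{14}}\le e^{-\lambda}.$$
Lemma 2.1 completes the proof. $\square$
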